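# A SHORT PROOF OF VERTEX RECOVERY BY ROW ENTROPY MINIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We revisit the theorem of Tran, Chin and Tran that Row Entropy Minimization finds the $s$ vertices of a separable data matrix under bounded noise. We give a complete proof by counting rows. Feasibility forces each vertex row of a solution to have an entry above $s/(s+1)$, and the inequality of arithmetic and geometric means leaves room for only $s$ such rows. The three concentration lemmas of the original argument, and their repeated application, are not needed. As a separate consequence, we improve the dependence of the admissible noise on $s$ from $1/s$ to $1/\sqrt{s}$.

***Index Terms—*** separable nonnegative matrix factorization, row entropy, exact recovery

## 1. INTRODUCTION

*Nonnegative Matrix Factorization* (NMF) asks for two nonnegative factors of small inner dimension whose product is a given matrix. It is NP-hard in general [1], but becomes tractable when a few of the data columns generate all the others [2]. The task is then to locate those columns.

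**Notation.** For a matrix $\boldsymbol X$, we write $\boldsymbol x_j$ for column $j$, $\boldsymbol x^i$ for row $i$, and $x_{i,j}$ for their common entry. A *probability vector* has nonnegative entries summing to one, and a matrix is *stochastic* if its columns are probability vectors. The number of nonzero entries of $\boldsymbol\nu$ is $\|\boldsymbol\nu\|_0$. Logarithms are natural.

**Assumption 1** (Convex hull assumption)**.** *The matrix $\boldsymbol Y\in\mathbb R^{n\times m}$ equals $\boldsymbol Y_{\mathcal S}\boldsymbol Z$, where $\boldsymbol Z\in\mathbb R^{s\times m}$ is stochastic, $s<\min\{n,m\}$, and $\boldsymbol Y_{\mathcal S}$ collects the columns indexed by $\mathcal S=\{1,\dots,s\}$, called the vertices.*

Tran, Chin and Tran [3] showed that $\mathcal S$ can be recovered from noisy data by minimizing an entropy. Their proof, the only one we know, is a sketch in two parts. It bounds the vertex rows of a solution from below by reference to an argument of Fu and Ma [4]. It then bounds the other rows from above by repeatedly applying three lemmas on how entropy changes when mass is moved between coordinates or placed on new ones.

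In this paper, we replace the whole second part by one comparison of means, and we derive the first part from one two-sided norm estimate. The ingredients have precedents. The comparison of means is a case of the classical monotonicity of Rényi entropies, recorded for sparsity measures by Lopes [5, Eq. (8)]. The estimate for the vertex rows condenses arguments of Bittorf, Recht, Ré and Tropp [6, Lemmas A.1 and A.2] and Gillis [7, Lemma 3]. Gillis also uses the threshold $s/(s+1)$, for a linear program whose constraints fix the trace of the solution. Our point is that the entropy objective gives a bound of the same kind directly. No cited result is assumed in the proofs below.

## 2. ROW ENTROPY MINIMIZATION

We first recall the model of [3]. The observed matrix is

$$\tilde{\boldsymbol Y}=\boldsymbol Y+\boldsymbol N,\qquad \|\boldsymbol n_j\|_2\le\epsilon\quad\text{for all } j. \tag{1}$$

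For $\boldsymbol X\in\mathbb R^{m\times m}$, let $\boldsymbol\nu(\boldsymbol X)$ be the vector with entries $\nu_i=\|\boldsymbol x^i\|_\infty$. The *entropy function* of a nonzero vector $\boldsymbol\nu\ge\boldsymbol 0$ is

$$h(\boldsymbol\nu)=\sum_{i:\,\nu_i>0}p_i\log\frac1{p_i},\qquad p_i=\frac{\nu_i}{\|\boldsymbol\nu\|_1}. \tag{2}$$

Robust *Row Entropy Minimization* (REM) is the problem

$$\min_{\boldsymbol X\text{ stochastic}} h(\boldsymbol\nu(\boldsymbol X))\quad\text{s.t.}\quad\|\tilde{\boldsymbol y}_j-\tilde{\boldsymbol Y}\boldsymbol x_j\|_2\le2\epsilon\quad\text{for all } j. \tag{3}$$

The feasible set is compact and contains the identity, and the objective is continuous on it, so a minimizer exists.

**Algorithm 1** Vertex identification by robust REM [3]

**input:** $\tilde{\boldsymbol Y}$, $\epsilon$ and $s$.
**output:** An index set $\hat{\mathcal S}$.

1. Take any minimizer $\boldsymbol X$ of (3).
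2. Return the indices of the $s$ largest entries of $\boldsymbol\nu(\boldsymbol X)$.

## 3. THEORETICAL GUARANTEES

This section proves the main theorem of [3]. It involves three parameters of the clean data:

$$\rho=\min_{j\notin\mathcal S,\;k\in\mathcal S}\|\boldsymbol y_j-\boldsymbol y_k\|_2,\qquad
\gamma=\min_{k\in\mathcal S}\,\min_{\boldsymbol\alpha}\|\boldsymbol y_k-\boldsymbol Y_{\mathcal S\setminus k}\boldsymbol\alpha\|_2,\qquad
\kappa=\max_j\|\boldsymbol y_j\|_2,$$

where $\boldsymbol\alpha$ ranges over probability vectors. As in [3], we assume $\rho>0$. This forces $s\ge2$, so $\gamma$ is well defined. The triangle inequality gives $\rho\le2\kappa$.

**Theorem 2** ([3, Theorem 3])**.** *Under Assumption 1 and the noise model (1), Algorithm 1 returns $\hat{\mathcal S}=\mathcal S$ whenever*

$$\epsilon<\frac{\rho\gamma}{8\kappa(s+1)}. \tag{4}$$

The proof needs only one fact about the entropy function.

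**Lemma 3.** *Every nonzero $\boldsymbol\nu\in[0,1]^m$ satisfies $\|\boldsymbol\nu\|_1\le e^{h(\boldsymbol\nu)}\le\|\boldsymbol\nu\|_0$.*

**Proof.** By (2), $e^{h(\boldsymbol\nu)}$ is the geometric mean, with weights $p_i$, of the numbers $1/p_i=\|\boldsymbol\nu\|_1/\nu_i$ over the support of $\boldsymbol\nu$. Each of these numbers is at least $\|\boldsymbol\nu\|_1$, and their arithmetic mean with the same weights is $\|\boldsymbol\nu\|_0$. □

**Proof of Theorem 2.** Let $\boldsymbol X$ minimize (3), and put $\boldsymbol\nu=\boldsymbol\nu(\boldsymbol X)\in[0,1]^m$. Call row $i$ *heavy* if $\nu_i>s/(s+1)$. For any probability vector $\boldsymbol x$, the noisy and clean residuals are close:

$$\|(\tilde{\boldsymbol y}_j-\tilde{\boldsymbol Y}\boldsymbol x)-(\boldsymbol y_j-\boldsymbol Y\boldsymbol x)\|_2=\|\boldsymbol n_j-\boldsymbol N\boldsymbol x\|_2\le2\epsilon. \tag{5}$$

*At most $s$ rows are heavy.* Pad $\boldsymbol Z$ with zero rows to form an $m\times m$ matrix $\bar{\boldsymbol Z}$. Since $\boldsymbol Y\bar{\boldsymbol Z}=\boldsymbol Y$, it is feasible by (5). Lemma 3 and the optimality of $\boldsymbol X$ give

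$$\|\boldsymbol\nu\|_1\le e^{h(\boldsymbol\nu)}\le e^{h(\boldsymbol\nu(\bar{\boldsymbol Z}))}\le s, \tag{6}$$

whereas $s+1$ heavy rows would make $\|\boldsymbol\nu\|_1>s$.

*Every vertex row is heavy.* Fix $k\in\mathcal S$. If $\boldsymbol v$ is a nonnegative combination of the vectors $\boldsymbol y_l-\boldsymbol y_k$, $l\in\mathcal S\setminus k$, with total weight $t$, then

$$\gamma t\le\|\boldsymbol v\|_2\le2\kappa t. \tag{7}$$

For $t=1$ this is the definition of $\gamma$ and the triangle inequality, and the general case follows by scaling.

For $j\ne k$, Assumption 1 expresses $\boldsymbol y_j-\boldsymbol y_k$ as such a combination, and its weight $t_j$ is at least $\rho/(2\kappa)$. Indeed, for $j\in\mathcal S$ we take $t_j=1$, and for $j\notin\mathcal S$ the upper bound in (7) gives $\rho\le2\kappa t_j$. Hence

$$\boldsymbol Y\boldsymbol x_k-\boldsymbol y_k=\sum_{j\ne k}x_{j,k}(\boldsymbol y_j-\boldsymbol y_k)$$

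is also such a combination, with weight $\sum_{j\neq k}x_{j,k}t_j$. Its norm is at most $4\epsilon$, by feasibility and (5). The lower bound in (7) now gives

$$4\epsilon\ge\gamma\sum_{j\ne k}x_{j,k}t_j\ge\frac{\rho\gamma}{2\kappa}(1-x_{k,k}). \tag{8}$$

By (4), $\nu_k\ge x_{k,k}>s/(s+1)$.

The heavy rows are therefore exactly the $s$ vertex rows, and Algorithm 1 selects them. □

Optimality was used only to obtain $h(\boldsymbol\nu)\le\log s$. Under (4), any feasible matrix with objective value at most $\log s$ thus identifies the vertices. This condition can be checked on the output of a local solver.

## 4. A LARGER NOISE TOLERANCE

This section is not needed for Theorem 2. It shows that counting rows with a second moment gives a stronger result. The quadratic estimate we use is the familiar one behind the Kantorovich inequality.

**Theorem 4.** *Theorem 2 remains true with (4) replaced by the weaker condition*

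$$\epsilon<\frac{\rho\gamma}{4\kappa\,(1+\sqrt{s+1})}. \tag{9}$$

**Proof.** Keep $\boldsymbol X$ and $\boldsymbol\nu$ as above, and note that (6) and (8) were derived without (4). Put $a=\min_{k\in\mathcal S}\nu_k$, and let $c$ be the number of indices $i$ with $\nu_i\ge a$. It suffices to show $c<s+1$.

By (8) and (9), $1\ge a>1-2/(1+\sqrt{s+1})>0$. Thus $0\le(1-a)/(1+a)<1/\sqrt{s+1}$, and

$$\frac{4a}{(1+a)^2}=1-\Big(\frac{1-a}{1+a}\Big)^2>\frac{s}{s+1}. \tag{10}$$

Write $T=\|\boldsymbol\nu\|_1$ and $p_i=\nu_i/T$. The inequality of arithmetic and geometric means, together with (6), gives

$$\frac{\|\boldsymbol\nu\|_2^2}{T^2}=\sum_ip_i^2\ge\prod_{i:\,p_i>0}p_i^{p_i}=e^{-h(\boldsymbol\nu)}\ge\frac1s .$$

The quantity $\nu_i(1+a-\nu_i)=a+(\nu_i-a)(1-\nu_i)$ is nonnegative for every $i$, and is at least $a$ when $\nu_i\ge a$. Summing over $i$ yields

$$ac\le(1+a)T-\|\boldsymbol\nu\|_2^2\le(1+a)T-\frac{T^2}{s}\le\frac{s(1+a)^2}{4}.$$

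By (10), $c<s+1$. □

## 5. CONCLUSION

We have proved the recovery theorem for REM, with its original constant, by a count of rows. The constraints make every vertex row heavy, and an entropy of at most $\log s$ allows no further heavy row. A second-moment version of the count gives recovery up to noise of order $\rho\gamma/(\kappa\sqrt s)$. We do not claim that this dependence on $s$ is optimal.

## 6. REFERENCES

Statement and equation numbers for [5], [6] and [7] refer to the arXiv versions.

[1] S. A. Vavasis, "On the complexity of nonnegative matrix factorization," *SIAM J. on Optimization*, vol. 20, pp. 1364–1377, 2009.

[2] S. Arora, R. Ge, R. Kannan, and A. Moitra, "Computing a nonnegative matrix factorization – provably," in *STOC*, 2012, pp. 145–162.

[3] D. N. Tran, S. P. Chin, and T. D. Tran, "A provable nonconvex model for factoring nonnegative matrices," in *ICASSP*, 2017.

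[4] X. Fu and W.-K. Ma, "Robustness analysis of structured matrix factorization via self-dictionary mixed-norm optimization," *IEEE Signal Processing Letters*, vol. 23, no. 1, pp. 60–64, 2016.

[5] M. E. Lopes, "Unknown sparsity in compressed sensing: Denoising and inference," *IEEE Trans. on Information Theory*, vol. 62, 2016. arXiv:1507.07094.

[6] V. Bittorf, B. Recht, C. Ré, and J. A. Tropp, "Factoring nonnegative matrices with linear programs," in *NIPS*, 2012. arXiv:1206.1270.

[7] N. Gillis, "Robustness analysis of Hottopixx, a linear programming model for factoring nonnegative matrices," *SIAM J. on Matrix Analysis and Applications*, vol. 34, no. 3, pp. 1189–1212, 2013. arXiv:1211.6687.
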